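# Partially Collapsed Gibbs Sampling in Graphical Models with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

"Two wrongs don't make a right" is usually good advice for the designer of a sampler. A step that redraws a variable from only part of its context disturbs the joint distribution, and the accepted remedy is to overwrite the disturbed variables before they are read again. In a Bayesian network, however, one such step can repair another. This paper determines exactly which sequences of conditional draws preserve a target distribution. We give a graphical criterion that is necessary and sufficient for every Bayesian network, with or without latent variables, and a polynomial-time algorithm that checks it. Necessity follows from a general theorem: after two elementary simplifications, distinct sums of products of conditional probabilities are linearly independent. For Markov random fields we obtain a simpler complete criterion, which also determines the marginals that are correct in the long run.

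## 1 Introduction

Many inference methods never handle a joint distribution directly. They repeatedly redraw a few variables given the others, as in the Gibbs sampler [1]. Conditioning on fewer variables can be cheaper and can improve mixing. This has led to collapsed and partially collapsed samplers [2, 3], dependency networks [4], and particle Gibbs methods [5].

The saving comes with a risk. A step with a reduced context need not preserve the target, and merely reordering the steps can change the distribution being sampled [3, 6]. For a concrete case, take the network $X\to Z\leftarrow Y$, where $X,Y$ are fair bits and $P(Z=1\mid x,y)=(1+x+y)/4$. Start from a correct sample, redraw $X$ from $P(X\mid Z)$, and then redraw $Z$ from $P(Z\mid X,Y)$. The result has $X=Y$ with probability $17/32$ instead of $1/2$. Now put a second careless step in front, which redraws $Z$ from $P(Z)$. The new $X$ becomes independent of $Y$, and the output is exactly correct. On the chain $X\to Z\to Y$, the two verdicts are reversed.

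Which schedules, then, are correct for a given graph? Van Dyk and Park [3] introduced three operations (marginalization, permutation and trimming) that produce correct samplers. Kuo and Wang [7] characterized the valid scan orders when no independence structure is assumed. Spiegler [8] studied which marginals of an arbitrary distribution survive a single pass of a misspecified factorization. These results do not explain the example, whose outcome depends on the graph of the target. Graphical criteria are known for particular formulas in causal inference, including adjustment [9], sequential adjustment [10] and the front-door formula [11, 12]. There are also sound simplification procedures for more general expressions [13]. To our knowledge, no complete test was known for an arbitrary schedule on a graphical model. Even decidability is not evident, because the graph does not bound the domains of its variables.

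Our starting point is the work of Kumor, Zhang and Bareinboim [14] on sequential imitation. Their imitator replaces each action by a draw from an observational conditional. They check each action in a graph where the later replacements have already been made: either the action's context suffices, or the action no longer reaches the outcome. A resampling step is such a replacement, with the target distribution as the expert. We turn their two alternatives into two rewriting rules on the unrolled sampler.

Our contributions are as follows. (1) We give a graphical criterion for the validity of any schedule, for any target marginal of any Bayesian network. (2) We give a polynomial-time algorithm for checking it. (3) We prove that it is complete, and deduce that randomizing over schedules cannot cancel their errors. (4) For Markov random fields, we characterize both validity and long-run correctness of a marginal. All proofs are in the appendix.

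### 1.1 Preliminaries

Let $\mathcal G$ be a DAG on a finite set of variables $\mathbf V$. We write $\mathrm{pa}(V)$ for the parents of $V$, and $\mathrm{An}(\mathbf S)$ for $\mathbf S$ together with its ancestors. A *model* for $\mathcal G$ assigns finite domains and strictly positive conditional tables $\theta_V$, and defines
$$P(\mathbf v)=\prod_V\theta_V(v\mid \mathrm{pa}_V).$$
A model for an undirected graph $\mathcal H$ is a normalized product of strictly positive clique potentials on finite domains.

Latent variables need no separate notation. They are members of $\mathbf V$ that neither the sampler nor the target mentions.

## 2 Sequential Resampling

A *step* $(\mathbf A\mid\mathbf B)$, for disjoint $\mathbf A,\mathbf B\subseteq\mathbf V$, replaces the current value of $\mathbf A$ by a draw from $P(\mathbf A\mid\mathbf b)$, where $\mathbf b$ is the current value of $\mathbf B$. A *schedule* is a sequence $\sigma=(\mathbf A_1\mid\mathbf B_1),\dots,(\mathbf A_n\mid\mathbf B_n)$.

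**Definition 2.1.** A schedule $\sigma$ is *valid* for a graph and a target $\mathbf S\subseteq\mathbf V$ if, in every model for the graph, running $\sigma$ on a sample from $P$ leaves $\mathbf S$ distributed as $P(\mathbf S)$.

If every variable is redrawn at least once, the transition matrix of one sweep is positive. Validity for $\mathbf S=\mathbf V$ is then equivalent to convergence of the repeated schedule to $P$.

A natural approach is to walk backward through the schedule, track the variables whose current values still matter, and require their joint law to be correct at every moment. This reasoning underlies trimming [3]. It is sufficient, but the example shows that it is not necessary. After the step $(Z\mid\emptyset)$, both $Z$ and $Y$ will be read again and their joint law is wrong, yet the final output is correct. A complete criterion has to consider the whole run.

### 2.1 The Cancellation Criterion

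A run creates many *copies* of each variable. The variable that a copy stands for is its *type*. An *atom* is one occurrence of a table $\theta_V$. It consists of a copy of $V$, called its *head*, and one copy of each parent of $V$. We write atoms as $[x_0]$ or $[z_1\mid x_2,y_0]$.

**Definition 2.2.** A *pattern over* a set $R$ of copies is a finite multiset $F$ of atoms. Its copies outside $R$ are *bound*. Its value $\langle F\rangle$ is the product of its atoms, summed over the values of the bound copies.

- An *isomorphism over $R$* is a type-preserving bijection between bound copies that carries one pattern to another.
- The *cells* of $F$ are its connected components, where two atoms are linked if they share a bound copy.
- A bound copy is *barren* if it occurs in exactly one atom, counted with multiplicity, and is the head of that atom. A pattern without barren copies is *clean*.

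For example, take one copy of each variable of $\mathrm{An}(\mathbf S)$, with the corresponding atoms, and bind the copies outside $\mathbf S$. This pattern, denoted $T_{\mathbf S}$, is clean and has value $P(\mathbf S)$. Conditional probabilities also require division.

**Definition 2.3.** A *tableau* $\mathcal N=(O,N,D)$ consists of:

- a set $O$ of copies, each declared an *input* or an *output*;
- a pattern $N$ over $O$, called the *numerator*;
- a finite multiset $D$ of *denominators*.

Each denominator is a clean pattern with a single cell, over the copies of $O$ and $N$. It contains at most one copy of each type. Its bound copies are private to it, and each heads exactly one of its atoms. Its other copies form its *boundary*.

The *balance* of a copy of $O$ or $N$ is the number of atoms it heads in $N$ minus the number it heads in denominators. We require balance $0$ for inputs and $1$ for all other such copies. The value of the tableau is
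$$\langle\mathcal N\rangle=\sum_{\text{bound copies of }N}\ \frac{\prod_{a\in N}\theta(a)}{\prod_{d\in D}\langle d\rangle}.$$
Two tableaux are *isomorphic* if they differ by a type-preserving renaming of copies outside $O$.

To *unroll* a schedule, begin with one copy of each variable and the $|\mathbf V|$ atoms on these copies. Call these copies current. For each step $(\mathbf A\mid\mathbf B)$:

1. Create fresh copies of $\mathbf V\setminus\mathbf B$. Add to $N$ the $|\mathbf V|$ atoms on these copies and the current copies of $\mathbf B$.
2. Add to $D$ the cells of $T_{\mathbf B}$, attached at the current copies of $\mathbf B$.
3. Make the fresh copies of $\mathbf A$ current.

The outputs are the final current copies of $\mathbf S$, and there are no inputs.

We simplify tableaux by two rules. In both, $R$ is the union of $O$ and the boundaries of the denominators still present.

- **Prune.** If $N$, viewed over $R$, has a barren copy, delete its atom.
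- **Cancel.** If a cell of $N$ over $R$ is isomorphic over $R$ to a denominator, delete both.

A tableau is *reduced* if neither rule applies. Prune is barren-node removal [15], and corresponds to an action that no longer reaches the outcome in [14]. Cancel divides out a factor of the kind used in c-component factorizations [16], and corresponds to a sufficient context. The rules may be applied anywhere in the run, in any order.

**Definition 2.4.** A schedule satisfies the *cancellation criterion* for $(\mathcal G,\mathbf S)$ if these rules transform its unrolled tableau into $T_{\mathbf S}$, with no denominators.

**Theorem 2.5.** *A schedule that satisfies the cancellation criterion for $(\mathcal G,\mathbf S)$ is valid for $(\mathcal G,\mathbf S)$.*

## 3 Finding the Reduced Tableau

A denominator may match several cells, and each deletion changes which rules apply next. One might therefore expect to search over exponentially many orders of reduction. It turns out that any order will do.

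> **Algorithm 1.** CheckSchedule$(\mathcal G,\sigma,\mathbf S)$
> 1. Unroll $\sigma$ into $(O,N,D)$.
> 2. While Prune or Cancel applies, apply it and recompute $R$.
> 3. Accept if $D$ is empty and $N$ is isomorphic over $O$ to $T_{\mathbf S}$.

We illustrate the algorithm on $X\to Z\leftarrow Y$ with the schedule $(Z\mid\emptyset),(X\mid Z),(Z\mid X,Y)$. Subscripts record the step that created a copy, so the outputs are $x_2,y_0,z_3$. The last step has denominators $[x_2]$ and $[y_0]$, which cancel at once. This leaves
$$\frac{[x_0][y_0][z_0\mid x_0,y_0]\ \cdot\ [x_1][y_1][z_1\mid x_1,y_1]\ \cdot\ [x_2][y_2][z_1\mid x_2,y_2]\ \cdot\ [z_3\mid x_2,y_0]}{\sum_{x,y}[x][y][z_1\mid x,y]}.$$
The second group cancels the denominator. We can then prune $z_1,y_2,z_0,x_0$. What remains is $[x_2][y_0][z_3\mid x_2,y_0]$, so the schedule is accepted.

Without the first step, the denominator is attached at $z_0$. The two groups that resemble it each contain an output, $y_0$ or $x_2$. Neither can be cancelled, and the schedule is rejected.

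**Theorem 3.1.** *Algorithm 1 runs in time polynomial in $n$ and $|\mathbf V|$. Whatever order it uses, it accepts exactly when the cancellation criterion holds.*

## 4 Necessity of the Cancellation Criterion

It remains to exclude identities that the two rules fail to detect. We prove that there are none, even between linear combinations of tableaux.

**Theorem 4.1.** *Let $\mathcal N_1,\dots,\mathcal N_m$ be pairwise non-isomorphic reduced tableaux with the same inputs and outputs, and let $\alpha_1,\dots,\alpha_m\in\mathbb R$. Suppose that $\sum_i\alpha_i\langle\mathcal N_i\rangle=0$ in every model for $\mathcal G$, at all values of the inputs and outputs. Then every $\alpha_i$ is zero.*

The difficulty is that the denominators lie inside the sums, so they cannot be cleared by cross-multiplying. We treat each denominator as a piece attached to the numerator $-1$ times. Expanding around a product distribution then turns an identity of values into an identity of subpattern counts. Patterns containing very many replicas of the denominators can be placed only at the boundaries, and a leading-term argument shows that their counts cannot all cancel.

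Three familiar tools enter this argument: linear independence of homomorphism counts [17], perturbation of a latent-variable model around independence [18], and evaluation of counting polynomials at negative integers [19].

**Theorem 4.2.** *A schedule is valid for $(\mathcal G,\mathbf S)$ if and only if it satisfies the cancellation criterion. In particular, validity is decidable in polynomial time.*

**Corollary 4.3.** *Choose a schedule from a finite list with fixed positive probabilities, independently of the state. The resulting sampler is valid for $(\mathcal G,\mathbf S)$ if and only if every schedule on the list is valid.*

The proof does not require steps to read the most recent values. Call a sequence of draws from conditionals of $P$ a *program* if each conditioning variable is read from a specified input or earlier draw of the same type. Its outputs are specified distinct draws. Programs include simultaneous updates, as well as the adjustment, sequential adjustment and front-door formulas.

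**Corollary 4.4.** *It is decidable in polynomial time whether a given program with input $\mathbf x$ has output law $P(\mathbf Y\mid\mathrm{do}(\mathbf x))$ in every model for $\mathcal G$.*

### 4.1 Markov Random Fields

For an undirected graph $\mathcal H$, the backward walk of Section 2 is complete. Given a set $\mathbf L$ and a step $(\mathbf A\mid\mathbf B)$, let $\mathbf K$ be the union of the components of $\mathcal H-\mathbf B$ that meet $\mathbf A\cap\mathbf L$. Let $\partial\mathbf K\subseteq\mathbf B$ be the set of its outside neighbors.

**Definition 4.5.** The step *passes* for $\mathbf L$ if $\mathbf K\cap\mathbf L\subseteq\mathbf A$. Put $\mathbf L^-=(\mathbf L\setminus\mathbf A)\cup\partial\mathbf K$. A schedule passes for $\mathbf S$ if all its steps pass when we start at the last step with $\mathbf L=\mathbf S$ and move backward, replacing $\mathbf L$ by $\mathbf L^-$ each time.

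**Theorem 4.6.**

*(a) A schedule is valid for $(\mathcal H,\mathbf S)$ if and only if it passes for $\mathbf S$.*

*(b) Suppose $\mathbf W=\bigcup_t\mathbf A_t$ contains $\mathbf S$ and every $\mathbf B_t$. The limiting law on $\mathbf W$ under repeated sweeps has marginal $P(\mathbf S)$ in every model if and only if the $|\mathbf V|^2$-fold repetition of the schedule passes for $\mathbf S$.*

When $\mathcal H$ is complete, a step that meets $\mathbf L$ passes exactly when $\mathbf L\subseteq\mathbf A\cup\mathbf B$, and then $\mathbf L^-=\mathbf B$. This recovers the familiar rule for unstructured targets [3, 7].

## 5 Examples

The table compares the schedules from the introduction, with target $\mathbf V$. The collider has the parameters given there. In the chain, $X$ is a fair bit and each edge flips its input with probability $1/4$. All entries are exact.

| # | Structure | Schedule | Criterion | Target $P(X=Y)$ | Sampler |
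|---|---|---|---|---|---|
| 1 | $X\to Z\leftarrow Y$ | $(X\mid Z),(Z\mid X,Y)$ | fails | $1/2$ | $17/32$ |
| 2 | $X\to Z\leftarrow Y$ | $(Z\mid\emptyset),(X\mid Z),(Z\mid X,Y)$ | holds | $1/2$ | $1/2$ |
| 3 | $X\to Z\to Y$ | $(X\mid Z),(Z\mid X,Y)$ | holds | $5/8$ | $5/8$ |
| 4 | $X\to Z\to Y$ | $(Z\mid\emptyset),(X\mid Z),(Z\mid X,Y)$ | fails | $5/8$ | $1/2$ |

Row 2 does not pass on the moral graph of the collider. The directed problem therefore cannot be solved by moralizing and applying Theorem 4.6.

## 6 Limitations & Societal Impact

Our approach has three main limitations. (1) Validity ranges over all models for a graph. A rejected schedule may still be correct for particular parameters or small domains. (2) Steps must be exact conditional draws, so Metropolis steps and state-dependent schedules are not covered. (3) For Bayesian networks, we do not characterize when a chain with the wrong joint limit has a correct limiting marginal. Theorem 4.6(b) answers this only for undirected graphs.

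An incorrect sampler can appear to converge while returning biased estimates. Our test detects such design errors before the sampler is run, provided that the supplied graph is right.

## 7 Conclusion

Whether a sequence of conditional draws preserves its target can be decided efficiently from the graph. In a Markov random field, every error must be discarded before it matters. In a Bayesian network errors can repair one another, and two local rules account for every such repair.

## Appendix A: Proofs

### A.1 Proof of Theorem 2.5

The unrolled object is a tableau. Each fresh copy heads one new numerator atom, and each conditioned copy heads one new atom in the numerator and one in a denominator. Hence all balances are $1$.

The initial atoms contribute $P(\mathbf v)$. A step contributes $P(\mathbf v)/P(\mathbf b)$, the conditional law of its fresh copies. Fresh copies outside $\mathbf A$ are never read. The value of the tableau is therefore the output law of the schedule.

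Prune preserves the value because a conditional table sums to one. In Cancel, the bound copies of the cell occur nowhere else. Summing over them gives exactly the value of the matching denominator, so Cancel also preserves the value. Both rules preserve the balance of every remaining copy. If the result is $T_{\mathbf S}$, the output law is $P(\mathbf S)$. ∎

### A.2 Expansion Around a Product Distribution

Fix $O$. Choose finite domains, positive distributions $\mu_V$, and real functions $f_V(v,\mathrm{pa}_V)$ satisfying
$$\sum_v\mu_V(v)f_V(v,\mathrm{pa}_V)=0\quad\text{for every }\mathrm{pa}_V.\tag{1}$$
For small $\varepsilon$, the tables $\theta_V=\mu_V(1+\varepsilon f_V)$ form a model. For a pattern $F$ over $O$, put
$$t_F=\mathbb E\prod_{a\in F}f(a),$$
where the values of $O$ are fixed and the bound copies are drawn independently from the $\mu_V$. By (1), $t_F=0$ unless $F$ is clean.

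**Lemma A.1.** *For pairwise non-isomorphic clean patterns $F$ over $O$, the quantities $t_F$ are linearly independent as functions of the domains, $\mu$, $f$ and the values of $O$.*

*Proof.* Suppose $\sum_F\beta_Ft_F=0$ is a nonempty finite relation with all $\beta_F\ne0$. Let $b(F)$ be the number of bound copies of $F$, and let $F^*$ minimize it among the patterns in the relation.

Take as the domain of $V$ the copies of type $V$ in $O$ or $F^*$, together with a symbol $\bot$. Give each copy a small mass $h>0$, and give $\bot$ the remaining mass. Each member of $O$ takes itself as its value. Define $f$ as follows.

- On a tuple $a$ without $\bot$, it is an arbitrary real number $w_a$.
- If some parent is $\bot$, it is $0$.
- If only the head is $\bot$, it is determined by (1), and is $O(h)$.

Consider a nonzero term of $t_F$. A bound copy with a value other than $\bot$ contributes the mass $h$. A bound copy with value $\bot$ must occur only as a head. Since $F$ is clean, it then heads at least two atoms, which contribute $O(h^2)$. Different copies head different atoms, so
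$$t_F=h^{b(F)}\Big(\sum_\phi\prod_{a\in F}w_{\phi(a)}+O(h)\Big).$$
Here $\phi$ ranges over the type-preserving maps that fix $O$ and send the bound copies of $F$ to copies in $O$ or $F^*$.

Divide the relation by $h^{b(F^*)}$ and let $h\to0$. We obtain a polynomial identity in $w$ involving only patterns with $b(F)=b(F^*)$. A map $\phi$ contributes the monomial $\prod_{a\in F^*}w_a$ only if it carries the multiset $F$ to $F^*$. It must then cover all bound copies of $F^*$, so it is a bijection on bound copies and hence an isomorphism. The coefficient of this monomial is thus $\beta_{F^*}$ times the number of automorphisms of $F^*$. This is nonzero, a contradiction. ∎

For a tableau $\mathcal N$ and an integer $s\ge0$, let $N^{(s)}$ be the pattern over $O$ formed by $N$ and $s$ replicas of each denominator. Each replica keeps the boundary and has new bound copies.

A *subpattern* is a selection of atom occurrences. The number of subpatterns of $N^{(s)}$ isomorphic over $O$ to a given $F$ is a polynomial in $s$. Indeed, grouping them by the set of replica indices they use expresses this number as a fixed linear combination of $\binom sj$ for $j\le|F|$. Let $c_{\mathcal N}(F)$ be the value of this polynomial at $s=-1$.

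**Lemma A.2.** *Under the hypothesis of Theorem 4.1, $\sum_i\alpha_ic_{\mathcal N_i}(F)=0$ for every clean pattern $F$ over $O$.*

*Proof.* For a denominator $d$, let $\varphi_d$ be the expectation of $\prod_{a\in d}(1+\varepsilon f(a))$ over its bound copies. For an integer $s$, put
$$g(s,\varepsilon)=\mathbb E\Big[\prod_{a\in N}(1+\varepsilon f(a))\prod_{d\in D}\varphi_d^{\,s}\Big].$$
By the balance condition, $\langle\mathcal N\rangle$ equals $g(-1,\varepsilon)$ times the product of the $\mu$-masses of the outputs. This positive factor is the same for every $\mathcal N_i$.

Each $\varphi_d$ is a polynomial in $\varepsilon$ with constant term $1$. By the binomial series, the coefficient of $\varepsilon^k$ in $g$ is a polynomial in $s$. For $s\ge0$, expanding the product shows that this coefficient is the sum of $t_F$ over the $k$-atom subpatterns $F$ of $N^{(s)}$.

Polynomials that agree at all nonnegative integers also agree at $-1$. Hence
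$$[\varepsilon^k]\,g(-1,\varepsilon)=\sum_F c_{\mathcal N}(F)\,t_F,$$
summed over the finitely many isomorphism classes of clean patterns with $k$ atoms. Substitute this into the assumed identity and apply Lemma A.1. ∎

### A.3 Proof of Theorem 4.1

Discard the terms with $\alpha_i=0$, and suppose some remain. Write $\mathcal N_i=(O,N_i,D_i)$, and let $K_i$ be the set of its boundary copies outside $O$.

Let $K$ be a largest set among the $K_i$. Let $I$ contain the indices for which $K_i$ has the same number of copies of each type as $K$. Rename copies so that $K_i=K$ for $i\in I$. Put $R=O\cup K$, and let $\Gamma$ be the group of type-preserving permutations of $K$. Choose $\Delta\ge1$ at least as large as the number of atoms in every $N_i$ and in every denominator.

**Step 1: generating functions.** Let $\mathcal C$ be the finite set of isomorphism classes over $R$ of clean cells with at most $\Delta$ atoms. Introduce a variable $y_c$ for each $c\in\mathcal C$. A monomial $y^F$ then records a clean pattern $F$ over $R$ by listing its cells.

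For a pattern $M$ whose cells lie in $\mathcal C$, let $Z_M$ be the sum of $y^F$ over the subpatterns $F$ of $M$ that are clean over $R$. Distinct cells share no bound copies, so $Z_M$ is the product of $Z_c$ over the cells $c$ of $M$. Moreover, $Z_c$ has constant term $1$, and
$$Z_c=y_c+(\text{a polynomial in the variables of cells with fewer atoms}).\tag{2}$$
Thus the $Z_c$ are algebraically independent, and each $y_c$ is a polynomial in them.

Fix $i\in I$. All cells of $N_i$ over $R$ are clean, because Prune does not apply. They therefore lie in $\mathcal C$, as do the denominators. We have $Z_{N_i^{(s)}}=Z_{N_i}\prod_{d\in D_i}Z_d^{\,s}$. The coefficients of this expression are polynomials in $s$, and evaluating them at $s=-1$ gives the power series
$$W_i=Z_{N_i}\prod_{d\in D_i}Z_d^{-1}.$$

This is a Laurent monomial in the $Z_c$. Because Cancel does not apply, its positive exponents list the cells of $N_i$ and its negative exponents list the denominators. It therefore determines $\mathcal N_i$ up to isomorphism.

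The group $\Gamma$ acts on the variables by permuting cells, with $\gamma Z_c=Z_{\gamma c}$. Put
$$U=\sum_{i\in I}\alpha_i\sum_{\gamma\in\Gamma}\gamma W_i.$$
Different indices contribute different Laurent monomials, since the tableaux are non-isomorphic. Terms with the same index have the same sign. Hence $U$ is a nonzero Laurent polynomial in the $Z_c$.

**Step 2: vanishing coefficients.** Call $y^F$ *heavy* if every copy in $K$ occurs in more than $\Delta$ atoms of $F$. We claim that, as a power series in $y$,
$$[y^F]\,U=0\quad\text{for every heavy }y^F.\tag{3}$$

A heavy $F$ remains clean when viewed over $O$, since each copy in $K$ occurs at least twice. In $N_i^{(s)}$, any copy outside $O\cup K_i$ occurs in at most $\Delta$ atoms. An isomorphism over $O$ from $F$ to a subpattern of $N_i^{(s)}$ must therefore inject $K$ into $K_i$, preserving types.

For $i\notin I$ this is impossible, by the maximality of $|K|$. The count is zero for all $s\geq 0$, so $c_{\mathcal N_i}(F)=0$.

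For $i\in I$, the isomorphism permutes $K$. So a subpattern is isomorphic to $F$ over $O$ exactly when it is isomorphic over $R$ to some $\gamma F$. Let $\Gamma_F$ be the stabilizer of $y^F$. Counting over the orbit of $y^F$ and evaluating at $s=-1$ gives
$$|\Gamma_F|\,c_{\mathcal N_i}(F)=[y^F]\sum_{\gamma\in\Gamma}\gamma W_i.$$
Lemma A.2 now gives (3).

**Step 3: a nonvanishing derivative.** List $\mathcal C$ by nondecreasing number of atoms, and order exponent vectors lexicographically. Let $Z^e$ be the least Laurent monomial of $U$, with coefficient $\beta\ne0$. Put
$$E=\{d\in\mathcal C:e_d<0\},\qquad \mathcal D=\prod_{d\in E}\Big(\frac{\partial}{\partial y_d}\Big)^{\Delta+1}.$$

Since $Z^e$ is some $\gamma W_i$, the boundaries of the cells in $E$ cover $K$. Any monomial in $y$ that $\mathcal D$ does not annihilate contains each of these cells at least $\Delta+1$ times, and so is heavy. By (3), $\mathcal DU=0$. (If $E$ is empty, then $K$ is empty, every monomial is heavy, and $\mathcal D$ is the identity.)

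On the other hand, (2) and the chain rule give
$$\frac{\partial}{\partial y_d}=\frac{\partial}{\partial Z_d}+\sum_{c\text{ after }d}p_{c,d}(Z)\,\frac{\partial}{\partial Z_c},$$
where the $p_{c,d}$ are polynomials. Applied to $Z^u$, this operator yields $u_dZ^{u-\mathbf 1_d}$ plus terms with exponents $u-\mathbf 1_c+r$, where $c$ comes after $d$ and $r\ge0$. Each such exponent exceeds $u-\mathbf 1_d$, because the first nonzero entry of $\mathbf 1_d-\mathbf 1_c+r$ is positive.

Lexicographic order is invariant under translation. It follows that the exponent $e-(\Delta+1)\sum_{d\in E}\mathbf 1_d$ arises in $\mathcal DU$ only from $Z^e$, and only by taking the term $\partial/\partial Z_d$ at every differentiation. Its coefficient is
$$\beta\prod_{d\in E}e_d(e_d-1)\cdots(e_d-\Delta).$$
This is nonzero because each $e_d$ is negative. The $Z_c$ are algebraically independent, so $\mathcal DU\ne0$, a contradiction. ∎

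### A.4 Proofs of Theorems 3.1 and 4.2 and Corollaries 4.3 and 4.4

The numerator initially has $(n+1)|\mathbf V|$ atoms, and each rule removes at least one. Barren copies and cells are found by counting occurrences and computing connected components. Denominators and $T_{\mathbf S}$ have at most one copy of each type, so each isomorphism test has at most one candidate map. Algorithm 1 therefore runs in polynomial time.

If it accepts, the criterion holds, and the schedule is valid by Theorem 2.5. Conversely, suppose the schedule is valid, and let $\mathcal N$ be the reduced tableau reached in any order. Then $\langle\mathcal N\rangle=\langle T_{\mathbf S}\rangle$ in every model. Since $T_{\mathbf S}$ is also reduced, Theorem 4.1 forces the two to be isomorphic, so the algorithm accepts. This proves Theorems 3.1 and 4.2.

For Corollary 4.3, reduce each schedule on the list and collect isomorphic results. If the mixture is valid, a positive combination of their values equals $\langle T_{\mathbf S}\rangle$. By Theorem 4.1, no class other than that of $T_{\mathbf S}$ can occur. The converse is immediate.

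For Corollary 4.4, unroll the program in the same way, starting from its input copies and no atoms. Each step is attached to the copies it reads, so inputs have balance $0$. Let $\mathbf J$ be $\mathrm{An}(\mathbf Y)$ in the graph with $\mathbf X$ deleted. By the truncated factorization, $P(\mathbf y\mid\mathrm{do}(\mathbf x))$ is the value of the pattern with one atom for each variable of $\mathbf J$, inputs $\mathbf X$ and outputs $\mathbf Y$. This pattern is clean and has at most one copy of each type. The argument above applies with it in place of $T_{\mathbf S}$. ∎

### A.5 Proof of Theorem 4.6

Let $Q_t$ be the law after step $t$. In (a), we start from $Q_0=P$. In (b), one sweep has a positive transition matrix on $\mathbf W$, and we start from its unique stationary law, so that $Q_0=Q_n$. Call $\mathbf L$ *correct at $t$* if $Q_t(\mathbf L)=P(\mathbf L)$ in every model. In (b) we consider only $\mathbf L\subseteq\mathbf W$, and then $\mathbf L^-\subseteq\mathbf W$ too.

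**Claim.** *$\mathbf L$ is correct at $t$ if and only if step $t$ passes for $\mathbf L$ and $\mathbf L^-$ is correct at $t-1$.*

Write the step as $(\mathbf A\mid\mathbf B)$. If it passes, then $\mathbf L^-$ contains $\partial\mathbf K$ and is disjoint from $\mathbf K$. The Markov property gives
$$P(\mathbf A\cap\mathbf L\mid\mathbf B)=P(\mathbf A\cap\mathbf L\mid\partial\mathbf K)=P(\mathbf A\cap\mathbf L\mid\mathbf L^-).$$
This proves the "if" direction.

Now assume $\mathbf L$ is correct at $t$. If the step fails, a path avoiding $\mathbf B$ joins some $X\in\mathbf A\cap\mathbf L$ to some $Y\in\mathbf L\setminus\mathbf A$. Take binary variables, with potential $1+\mathbb 1[\text{endpoints agree}]$ on each edge of this path and no other potentials. Under $P$, the variables $X$ and $Y$ are correlated. But $P(X\mid\mathbf B)=P(X)$, so the redrawn $X$ is independent of $Y$. This contradiction shows that the step passes.

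Imagine that the step draws all of $\mathbf V\setminus\mathbf B$ and keeps only $\mathbf A$. Let $\xi$ consist of these fresh draws on $\mathbf K$ and the previous state outside $\mathbf K$. Call a set $\mathbf M\subseteq\mathbf L\cup\mathbf K\cup\partial\mathbf K$ *good* if $\xi_{\mathbf M}$ has law $P(\mathbf M)$ in every model. Since the step passes, $\xi_{\mathbf L}$ is the state of $\mathbf L$ after the step. Hence $\mathbf L$ is good.

We show that if $\mathbf M$ is good, $X\in\mathbf M\cap\mathbf K$, and $Y\notin\mathbf M$ is a neighbor of $X$, then $\mathbf M\cup\{Y\}$ is good. Fix a model $P$ and values $x,y,\mathbf m$ of $X$, $Y$ and $\mathbf M\setminus\{X\}$. Give $X$ a new value $*$, which every existing potential treats as $x$. Add a potential on the edge $XY$ that equals

- $1$ when $X\ne *$,
- $\eta$ when $X=*$ and $Y=y$,
- $\eta^2$ when $X=*$ and $Y\ne y$.

Call the resulting model $P_\eta$, and let $\eta\to0$.

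Any draw of $X$ returns $*$ with probability $O(\eta)$, whatever its context. Transition probabilities between states without $*$ converge to those under $P$. Consequently $Q_{t-1}$ under $P_\eta$ converges to $Q_{t-1}$ under $P$. In (a), this follows by induction over the steps. In (b), every limit point of the stationary laws gives no mass to $*$ and is stationary for the original sweep, so uniqueness applies.

Since $X\notin\mathbf B$, a fresh draw with $X=*$ has conditional probability $\eta\,\mathbb 1[Y=y]$ times that of the corresponding draw with $X=x$ under $P$, up to $o(\eta)$. Therefore
$$\Pr\nolimits_\eta(\xi_X=*,\ \xi_{\mathbf M\setminus\{X\}}=\mathbf m)=\eta\Pr(\xi_X=x,\ \xi_Y=y,\ \xi_{\mathbf M\setminus\{X\}}=\mathbf m)+o(\eta).$$
Likewise,
$$P_\eta(X=*,\mathbf m)=\eta\,P(x,y,\mathbf m)+o(\eta).$$
The left sides are equal because $\mathbf M$ is good. Dividing by $\eta$ and taking the limit shows that $\mathbf M\cup\{Y\}$ is good.

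Every component of $\mathbf K$ meets $\mathbf L$, so repeating this extension shows that $\mathbf L\cup\mathbf K\cup\partial\mathbf K$ is good. Its subset $\mathbf L^-$ lies outside $\mathbf K$, where $\xi$ is the previous state. Thus $\mathbf L^-$ is correct at $t-1$, which proves the claim.

Part (a) follows by induction, since every set is correct at time $0$.

For (b), if the limiting marginal is always correct, the claim shows that every repetition of the schedule passes. Conversely, if every repetition passes, then by (a) the chain started from $P$ has marginal $P(\mathbf S)$ after every sweep, and hence in the limit.

Finally, the map $\mathbf L\mapsto\mathbf L^-$ commutes with unions, and any failure is witnessed by two members of $\mathbf L$. A failure in the $k$th sweep of the backward walk can therefore be traced through $k$ ordered pairs of variables, one at the end of each sweep, beginning with a pair in $\mathbf S\times\mathbf S$. If $k>|\mathbf V|^2$, some pair repeats, and deleting the sweeps between its occurrences gives an earlier failure. So it suffices to check $|\mathbf V|^2$ repetitions. ∎
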